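\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\teps}{\tilde{\bm{\epsilon}}}
\newcommand{\lcs}{\ell_{\rm CS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large Denoising Cosine Similarity: A Proof by the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The denoising Cosine-Similarity (dCS) loss of Nakagawa et al.\ trains a network without clean targets. It rests on the theorem that, under isotropic noise, the clean cosine-similarity risk equals the noisy risk divided by an explicit weight. The existing proof changes variables in the noise density and cancels odd integrands, and it does not show that the weight is nonzero. This paper derives the theorem from a single averaged Cauchy--Schwarz inequality. The inequality gives the identity, and its equality case shows that the weight is positive for all data of dimension at least two. No density computation, cancellation or differentiation is needed. We also give short proofs of the two accompanying theorems on estimating the weight, each in a stronger form.
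\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
Cosine Similarity (CS) is a common training criterion in representation learning and in speech denoising. In both fields the recorded data are often noisy, so the risk that one wants to minimize involves a target that is never observed. Nakagawa et al.~\cite{nakagawa} analyze this difficulty in the following setting:
\begin{itemize}
\item A clean vector is observed twice, with independent isotropic noises. One observation is the input of a network, the other is its target, and the CS loss is evaluated on the coordinates selected by a mask.
\end{itemize}
Their main theorem~\cite[Theorem~1]{nakagawa} says that the clean risk is the noisy risk divided by a weight $k$ that does not depend on the network. A complete proof has to settle two points.

\paragraph{1) Direction}
The mean of the normalized noisy target must be $k$ times the normalized clean target. The usual argument shows that each component orthogonal to the clean target cancels.

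\paragraph{2) Sign}
The weight must be nonzero for the quotient to exist, and positive for the two risks to rank predictions in the same order. Cancellation of the orthogonal components says nothing about this.

\medskip
We treat the two points together. The CS risk is a linear function of the normalized prediction, and a linear function on a sphere is determined by its minimum value and a point where that value is attained. It is therefore enough to show that \emph{no prediction does better than the clean direction}. This follows from the Cauchy--Schwarz inequality, because turning the clean vector does not change the mean length of the noisy one.

The contributions are as follows. Firstly, we prove the main theorem in this way, under its original assumptions, and determine exactly when its denominator vanishes (Section~\ref{subsec:theory}). Secondly, we simplify and strengthen the two theorems of~\cite{nakagawa} on the estimation of $k$ (Section~\ref{subsec:weight}).

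Section~\ref{sec:related} reviews earlier arguments and compares them with ours. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proofs, which use no result from the cited papers, are in Appendix~\ref{app:proofs}.

\section{RELATED WORK}
\label{sec:related}
Section~\ref{subsec:denoising} recalls the origin of the theorem. Section~\ref{subsec:classical} describes related ideas in statistics and convex analysis, and Section~\ref{subsec:relation} explains what our proof saves.

\subsection{Denoising Methods}
\label{subsec:denoising}
\paragraph{Squared Error}
Lehtinen et al.~\cite{lehtinen} observed that independent centered noise in the target does not change the minimizer of the mean squared error. Krull et al.~\cite{krull} used masking to train from single noisy images.

\paragraph{Cosine Similarity}
Sanada et al.~\cite{sanada} obtained the corresponding identity for the CS loss under Gaussian noise. Nakagawa et al.~\cite{nakagawa} extended it to masks and isotropic densities. They write each coordinate of the mean normalized target as an integral, rotate the variable of integration, and remove all but one term by oddness. They then apply the result to a marginal density.

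\subsection{Mean Directions under Isotropic Noise}
\label{subsec:classical}
\paragraph{Multivariate Statistics}
The map $\bm y\mapsto\E[(\bm y-\bm z)/\|\bm y-\bm z\|_2]$ is the spatial rank function of the random vector $\bm z$. Its radial form for spherical distributions is classical; see M\"ott\"onen et al.~\cite{mottonen} and Oja~\cite{oja}. This function is orthogonally equivariant, and it is the gradient of $\E\|\bm y-\bm z\|_2$; both properties are reviewed in~\cite[Section~2]{dang}. They give the two shortest earlier routes to point 1) that we know. The first cancels the orthogonal components by a reflection, which is the argument of~\cite{nakagawa} without densities. The second differentiates the mean distance under the expectation.

\paragraph{Convex Analysis}
Subgradients of a rotation-invariant convex function are radial. This standard fact is a special case of the theory of Lewis~\cite{lewis}.

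\subsection{Relations to Our Proof}
\label{subsec:relation}
Our key inequality is the subgradient inequality for the mean distance, written at two points of one sphere. It thus borrows the mean distance from the theory of spatial ranks, and the comparison on a sphere from convex analysis. We claim neither of these ideas, nor the formula for the mean direction, as new. We have not seen them combined into the proof given here, which differs from the earlier arguments as follows:
\begin{enumerate}
\item Compared with~\cite{sanada,nakagawa}, it has no coordinatewise integrals, change of variables, parity argument or marginal density.
\item Compared with the gradient route, it takes no limit, so no exchange of derivative and expectation has to be justified.
\item Both earlier routes need a second argument for point 2), such as monotonicity or strict convexity. Here points 1) and 2) are read from the same line.
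\end{enumerate}
The reflection route to point 1) alone is already only a few lines long. Against that route, the saving is the removal of a separate argument, not a large reduction in length.

\section{MAIN RESULTS}
\label{sec:results}
We fix the model in Section~\ref{subsec:prelim}, state the main theorem in Section~\ref{subsec:theory}, and turn to the weight in Section~\ref{subsec:weight}. Theorems and assumptions carry the same numbers as in~\cite{nakagawa}; assumption (A4) of that paper is not needed.

\subsection{Preliminary}
\label{subsec:prelim}
From now on, $\|\cdot\|$ is the Euclidean norm. Put $N(\bm y)=\bm y/\|\bm y\|$ for $\bm y\ne\bm0$, and $N(\bm0)=\bm0$. The CS loss is
\[
\lcs(\bm y,\bm y')=-\ip{N(\bm y)}{N(\bm y')}.
\]
The model consists of three assumptions.
\begin{enumerate}
\item[(A1)] The clean data is a vector $\bm s\in\R^D$, where $D$ may differ from sample to sample.
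\item[(A2)] Given $\bm s$, a noise vector has a density that depends only on the norm, and its coordinates have mean zero and variance $\sigma^2$.
\item[(A3)] Given $\bm s$, the observations are $\bm x=\bm s+\eps$ and $\tilde{\bm x}=\bm s+\teps$, where $\eps$ and $\teps$ are independent and satisfy (A2).
\end{enumerate}
For $1\le m\le D$ and $t\ge0$, the weight is
\begin{equation}
\label{eq:k}
k_{m,\sigma}(t)=\E\left[\frac{t+z_1}{\|t\bm e_1+\bm z\|}\right]=\E\ip{N(t\bm e_1+\bm z)}{\bm e_1},
\end{equation}
where $\bm e_1$ is the first basis vector of $\R^m$ and $\bm z$ consists of $m$ coordinates of $\eps$. By (A2), it does not matter which ones. The clean data and the mask are fixed throughout, so we omit the conditioning on them. The coordinatewise product is written $\odot$.

\subsection{The Identity behind dCS Loss}
\label{subsec:theory}
\begin{thm}
\label{thm:main}
Assume (A1) and (A3). Fix $\bm b\in\{0,1\}^D$ with $\bm b\odot\bm s\neq\bm0$, and put $k=k_{\|\bm b\|_1,\sigma}(\|\bm b\odot\bm s\|)$. Let $h_\theta:\R^D\to\R^D$ be any measurable map, and put $\hat{\bm s}=h_\theta(\tilde{\bm x})$. Then
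\begin{equation}
\label{eq:product}
\E_{\eps,\teps}[\lcs(\bm b\odot\bm x,\bm b\odot\hat{\bm s})]
=k\,\E_{\teps}[\lcs(\bm b\odot\bm s,\bm b\odot\hat{\bm s})].
\end{equation}
Moreover, $k>0$ if $D\ge2$. Consequently,
\begin{equation}
\label{eq:quotient}
\E_{\teps}[\lcs(\bm b\odot\bm s,\bm b\odot\hat{\bm s})]
=\frac{\E_{\eps,\teps}[\lcs(\bm b\odot\bm x,\bm b\odot\hat{\bm s})]}{k_{\|\bm b\|_1,\sigma}(\|\bm b\odot\bm s\|)}
\end{equation}
holds for every $D\ge2$, and for $D=1$ whenever the denominator is nonzero.
\end{thm}
See Appendix~\ref{app:main} for the proof. Eq.\eqref{eq:quotient} is the statement of~\cite[Theorem~1]{nakagawa}.

\begin{rmk}
Theorem~\ref{thm:main} covers every case in which that statement is defined. If $\bm b\odot\bm s=\bm0$, the clean loss in~\cite{nakagawa} is $0/0$. If $D=1$, then $k_{1,\sigma}(t)=\E[\operatorname{sign}(t+\epsilon_1)]=\Pr(|\epsilon_1|<t)$. This can vanish under (A2): take $t=1/2$ and noise uniform on $[-2,-1]\cup[1,2]$.
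\end{rmk}

\subsection{Estimation of the Weight}
\label{subsec:weight}
To use Eq.\eqref{eq:quotient} without knowing $\bm s$, Nakagawa et al.\ introduce the signal-to-noise ratio and its estimator,
\[
c=\frac{\|\bm s\|}{\sigma\sqrt D},\qquad
\hat c=\frac{\sqrt{2[\ip{\bm x}{\tilde{\bm x}}]_+}}{\|\bm x-\tilde{\bm x}\|},
\]
where $[a]_+=\max\{a,0\}$. Their sub-Gaussian and sub-exponential assumptions require the following of both $\eps$ and $\teps$, for some $\bar\sigma\ge\sigma$.
\begin{enumerate}
\item[(A5)] $\E e^{\ip{\bm y}{\eps}}\le e^{\bar\sigma^2\|\bm y\|^2/2}$ for all $\bm y\in\R^D$.
\item[(A6)] $\E e^{a(\|\eps\|^2-D\sigma^2)}\le e^{2D\bar\sigma^4a^2}$ for $|a|<1/(4\bar\sigma^2)$.
\end{enumerate}
We write $\gamma=\bar\sigma^2/\sigma^2\ge1$.

\begin{thm}
\label{thm:estimate}
Assume (A3), (A5) and (A6), and let $c>0$. For every $\delta\in(0,1)$ and $D\ge(8\gamma\log(12/\delta))^2$, with probability greater than $1-\delta$,
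\[
|c-\hat c|\le12\gamma\Big(c+\frac1c\Big)\frac{\log(12/\delta)}{\sqrt D}.
\]
\end{thm}
This is the bound of~\cite[Theorem~2]{nakagawa} on a larger range. The proof there requires $\delta<\min\{1,8e^{-c^2/4}\}$ and $D\ge(12\gamma\log(12/\delta)/\min\{c^2,1\})^2$, whereas our conditions on $\delta$ and $D$ do not involve $c$.

The next theorem converts an estimate of $c$ into an estimate of the weight. It makes the $O(D^{-1/2})$ term of~\cite[Theorem~3]{nakagawa} explicit, in every dimension.

\begin{thm}
\label{thm:approx}
Under (A3), (A5) and (A6),
\[
\left|k_{D,\sigma}(\|\bm s\|)-\frac{c}{\sqrt{1+c^2}}\right|\le\frac{2\gamma}{\sqrt{D(1+c^2)}}.
\]
\end{thm}
Both proofs are in Appendix~\ref{app:weight}. They are independent of the proof of Theorem~\ref{thm:main}.

\section{CONCLUSION AND FUTURE WORK}
\label{sec:conclusion}
We derived the identity behind the dCS loss, together with the positivity of its weight, from the optimality of the clean direction. We also obtained short proofs of the two guarantees for estimating the weight. As in~\cite{nakagawa}, the identity assumes that the two noises are independent. This generally fails when the input is made by masking the target, and bounding the resulting error is a natural next problem.

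\appendix
\section{PROOFS}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Regard masked vectors as elements of $\R^m$, where $m=\|\bm b\|_1$. Write $\bm z=\bm b\odot\eps$ and $\bm b\odot\bm s=t\bm u$, with $t>0$ and $\|\bm u\|=1$. An orthogonal map of the selected coordinates preserves the law of $\eps$, and hence that of $\bm z$. Thus neither $\E\|t\bm v+\bm z\|$ nor $\E\ip{N(t\bm v+\bm z)}{\bm v}$ depends on the unit vector $\bm v\in\R^m$. The first is finite by (A2), and the second equals $k$ by Eq.\eqref{eq:k}.

Let $\bm w=N(t\bm u+\bm z)$ be the normalized noisy target and let $\bm\mu=\E\bm w$, so that $\ip{\bm\mu}{\bm u}=k$. For every unit vector $\bm v$ we have $\E\ip{\bm w}{t\bm u+\bm z}=\E\|t\bm u+\bm z\|=\E\|t\bm v+\bm z\|$. Subtracting $\E\ip{\bm w}{t\bm v+\bm z}$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}
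\label{eq:key}
t\big(k-\ip{\bm\mu}{\bm v}\big)=\E\Big[\|t\bm v+\bm z\|-\ip{\bm w}{t\bm v+\bm z}\Big]\ge0.
\end{equation}
Hence $\|\bm\mu\|\le k$, so $\|\bm\mu-k\bm u\|^2=\|\bm\mu\|^2-k^2\le0$ and $\bm\mu=k\bm u$. Since $\bm w$ is independent of $\hat{\bm s}$,
\[
\E\ip{\bm w}{N(\bm b\odot\hat{\bm s})}=k\,\E\ip{\bm u}{N(\bm b\odot\hat{\bm s})},
\]
which is Eq.\eqref{eq:product}.

For positivity, take $\bm v=-\bm u$ in Eq.\eqref{eq:key}, so that its left side is $2tk$. On the event $|\ip{\bm z}{\bm u}|<t$, the vectors $\bm w$ and $\bm z-t\bm u$ have $\bm u$-components of opposite signs, so the Cauchy--Schwarz inequality is strict. This event says that $\eps$ lies in an open slab around a hyperplane through the origin. If $D\ge2$, the rotated copies of that slab form an open cover of $\R^D$, so countably many of them cover it. They all have the same probability, which must therefore be positive. Thus $k>0$.
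\end{proof}

\subsection{Proofs of Theorem~\ref{thm:approx} and Theorem~\ref{thm:estimate}}
\label{app:weight}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $t=\|\bm s\|$, $\bm y=t\bm e_1+\eps$ and $R=(\E\|\bm y\|^2)^{1/2}=\sigma\sqrt{D(1+c^2)}$. Then $\E[y_1/R]=c/\sqrt{1+c^2}$. Since $|y_1|\le\|\bm y\|$, and $|1-r|\le|1-r^2|$ for $r\ge0$,
\[
\left|k_{D,\sigma}(t)-\frac{c}{\sqrt{1+c^2}}\right|
=\left|\E\left[\frac{y_1}{\|\bm y\|}\Big(1-\frac{\|\bm y\|}{R}\Big)\right]\right|
\le\E\left|1-\frac{\|\bm y\|^2}{R^2}\right|
\le\frac{\sqrt{\mathbb V[\|\bm y\|^2]}}{R^2},
\]
where $\mathbb V$ denotes the variance. Expanding (A6) at $a=0$ gives $\mathbb V[\|\eps\|^2]\le4D\bar\sigma^4$. Also, $\epsilon_1$ and $\|\eps\|^2$ are uncorrelated, because $\eps$ and $-\eps$ have the same law. Therefore
\[
\mathbb V[\|\bm y\|^2]=4t^2\sigma^2+\mathbb V[\|\eps\|^2]\le4D\bar\sigma^4(1+c^2),
\]
and the claim follows.
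\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Rescaling all vectors changes none of $c$, $\hat c$ and $\gamma$. We may therefore take $D\sigma^2=1$, so that $\|\bm s\|=c$ and $\bar\sigma^2=\gamma/D$. Define
\[
U=\ip{\bm s/c}{\eps+\teps},\qquad
V=\frac{\|\eps\|^2+\|\teps\|^2}{2}-1,\qquad
W=\ip{\eps}{\teps},\qquad
\lambda=\frac{\sqrt D}{\gamma}.
\]
Since $D>4$, (A6) applies with $a=\pm\lambda/2$ and with $a=1/(2\gamma)$. Together with (A5) and independence, it gives
\[
\E e^{\pm\lambda U}\le e^{1/\gamma},\qquad
\E e^{\pm\lambda V}\le e,\qquad
\E e^{\pm\lambda W}\le\E e^{\|\eps\|^2/(2\gamma)}\le e^{1/(2\gamma)+1/(2D)},
\]
where for $W$ we first conditioned on $\eps$. All these bounds are at most $e$. Put $\eta=2\log(12/\delta)/\lambda$, which is at most $1/4$ by the condition on $D$. By Markov's inequality, $|U|,|V|,|W|\le\eta$ outside an event of probability at most $6e(\delta/12)^2<\delta$.

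Suppose that these three bounds hold. Then $\hat c^2=[A]_+/B$, where
\[
A=\ip{\bm x}{\tilde{\bm x}}=c^2+cU+W,\qquad
B=\tfrac12\|\bm x-\tilde{\bm x}\|^2=1+V-W\ge\tfrac12 .
\]
Using $|[A]_+-c^2B|\le|A-c^2B|$ and $1+c+2c^2\le3(1+c^2)$, we obtain
\[
|\hat c-c|\le\frac{|\hat c^2-c^2|}{c}
\le\frac{|cU-c^2V+(1+c^2)W|}{cB}
\le6\Big(c+\frac1c\Big)\eta .
\]
This is the stated bound.
\end{proof}

\end{document}
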